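# DESIGN-FREE PRIORS FOR GENERALIZED LINEAR MODELS WITH BOUNDED PREDICTORS: A CRITERION FOR UNIFORM POSTERIOR CONSISTENCY AND RATES FOR MATRIX REGRESSION

Claude

*Autonomous unpublished manuscript*

Bayesian variable selection can fit a high-dimensional generalized linear model with one prior that works for every distribution of the bounded covariates. We determine which regression models admit such a prior. We consider canonical exponential families with bounded variance function, true predictors bounded by one, and mean square prediction error. Under a mild separability assumption, the posterior can be made consistent uniformly over the model and over all covariate distributions if and only if a "design-free entropy" is $o(n)$. For linear predictors this entropy determines the best rate, up to logarithmic terms. For a fixed model, if any priors succeed, then truncated Gaussian process priors do.

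We then show that the success of variable selection does not carry over to $J\times J$ coefficient matrices of trace norm at most one, with covariates of operator norm at most one. Maximum likelihood is uniformly consistent when $\ln J=o(n)$, but uniformly consistent priors exist only when $J=o(n^2)$. Among all priors on the coefficient matrix, the optimal Hellinger rate for $\sqrt J\le n\le cJ^4$ is of exact order $(\sqrt J/n)^{2/7}$.

**1. Introduction.** Jiang [14] proved that Bayesian variable selection produces good fitted densities with $K\gg n$ explanatory variables, provided that the variables are bounded and the true coefficients are absolutely summable. The distribution $\nu$ of the covariates plays no further role. The prior can be chosen without knowing $\nu$, and the conclusion holds however collinear the variables are. That paper ends by discussing which other conditions might replace summability.

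We take up the general form of this question. *For which regression models is there any prior whose posterior is good for all covariate distributions, and what is the best rate?*

For a single known $\nu$, a uniform prior on a suitable net attains the rate given by metric entropy (Ghosal, Ghosh and van der Vaart [11]). But the net depends on $\nu$. Since $\nu$ cancels from the likelihood, a prior placed only on the regression function must serve all $\nu$ at once. This can be expensive.

EXAMPLE. Let $y|x\sim N(\operatorname{tr}(x^T\beta^*),1)$, where $x$ is a $J\times J$ matrix of operator norm at most one and the singular values of $\beta^*$ sum to at most one. Diagonal matrices give the setting of [14]. Constrained least squares has prediction error of order at most $(\ln(2J)/n)^{1/4}$ for every $\nu$.

Now take any prior on this parameter set. For unit vectors $u,v$, let $\beta^*=uv^T$ and let $\nu$ be the point mass at $uv^T$. By Lemma 1 below, the posterior can have prediction error at most $1/2$ only if the prior gives mass at least $e^{-32n-11}$ to $\{u^T\beta v\ge1/2\}$. By Lemma 4, the average of this mass over $u,v$ is at most $e^{1/4-J/64}$. So $n$ must be of order $J$, exponentially more than least squares needs.

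Priors that leave the parameter set do better, but we will see that none can bring the sample size below order $\sqrt J$. The paper has three main results.

1. Section 3 shows that the familiar prior mass condition becomes necessary once a rate is demanded for all $\nu$. Conversely, a prior that satisfies it can be modified to remove overfitting. This gives a necessary and sufficient condition for uniform consistency.
2. Section 4 shows that a fixed model meets this condition exactly when it can be uniformly approximated by balls of Hilbert spaces with bounded kernels.
3. Section 5 finds the optimal rate in the example, up to constants, among all priors on the coefficient matrix. It covers every rank bound $r$ and sample sizes up to order $r^2J^2$. For bounded rank, priors on nonlinear predictors do no better.

Most earlier work gives sufficient conditions for posterior convergence, either in general [11] or for sparse and low-rank regression [7, 9, 16, 25]. Barron [2] characterized exponential consistency for priors already assumed to charge Kullback–Leibler neighborhoods. Lower bounds such as those in [4, 6, 7] concern particular priors. For tempered posteriors, prior mass alone is known to suffice [5]. Here the posterior is the ordinary one, and the lower bounds range over priors.

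The closest ideas come from learning theory. Our entropy is a regression version of the representation dimension of Beimel, Nissim and Stemmer [3], which characterizes differentially private classification. Feldman and Xiao [8] related it to one-way communication, and Linial and Shraibman [17] related communication to margins. Livni and Moran [18] proved a limitation of PAC-Bayes bounds for thresholds.

Sampling from a posterior is private when the log-likelihood is bounded [28]. That observation leads to a prior mass requirement with exponent of order $n$. Rates require the exponent $n\varepsilon^2$. We obtain it, up to a logarithm and without bounding the fitted predictors, by diluting the covariate distribution. Ideas borrowed for the matrix problem are credited in Remark 3.

**2. Notation and framework.** The data $D^n$ are $n$ i.i.d. copies of $(x,y)$. The covariate $x$ has distribution $\nu$ on a measurable space $\mathcal X$. Given $x$, the response has density
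$$\exp\{yf(x)-b(f(x))\}$$
with respect to a fixed measure, where $0<b''\le1$ on the real line. This includes logistic regression and normal regression with unit variance.

The true predictor $f$ belongs to a *model* $\mathcal F$ of measurable functions from $\mathcal X$ to $[-1,1]$. We assume the following throughout.

CONDITION (S). For every $\varepsilon>0$, there is a countable measurable partition of $\mathcal X$ such that each $f\in\mathcal F$ varies by at most $\varepsilon$ on each cell.

This holds for every model on a countable set. It also holds for every *linear model*, by which we mean that $\mathcal X\subset\Re^K$ and $\mathcal F$ consists of functions $x^T\beta^*$ bounded by one on $\mathcal X$.

A *prior* $\pi$ is the law of a jointly measurable random function $g:\mathcal X\to\Re$, the fitted predictor. It may depend on $n$ and $\mathcal F$, but not on $\nu$ or on the data. It need not be supported on $\mathcal F$. We call it *bounded* if $|g|\le1$ and *linear* if $g(x)=x^T\beta$. To *truncate* a prior is to replace $g$ by $\max\{-1,\min\{g,1\}\}$.

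Write $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. We say that $\pi$ *has rate* $\varepsilon$ at sample size $n$ if

(1) $$\sup_{f\in\mathcal F}\ \sup_\nu\ E_{f,\nu}\,\pi\big[\|g-f\|_\nu>\varepsilon\,\big|\,D^n\big]\le1/4.$$

It *has Hellinger rate* $\varepsilon$ if (1) holds with the Hellinger distance $d_\nu(g,f)$ between the joint densities in place of $\|g-f\|_\nu$. A sequence of priors is *uniformly consistent* if it has rates $\varepsilon_n\to0$. Replacing $1/4$ by another number in $(0,1)$ affects only the constants.

The letters $c,C$ denote positive constants depending at most on $b$. The Hellinger affinity between natural parameters $h,h'$ is $\exp\{b(\frac{h+h'}2)-\frac{b(h)+b(h')}2\}$. Hence

(2) $$c\int\min\{(g-f)^2,1\}\,d\nu\le d_\nu(g,f)^2\le\tfrac14\|g-f\|_\nu^2,$$

and the second inequality holds for any two predictors. For bounded priors, the two notions of rate therefore agree up to constants.

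**3. A necessary and sufficient condition.** The usual proofs of posterior convergence assume prior mass about $e^{-n\varepsilon^2}$ near the truth. The first result shows that (1) forces this, up to a logarithm in the exponent. It applies in particular to every linear prior for a linear model with $0\in\mathcal X$.

PROPOSITION 1. *Suppose that all $f\in\mathcal F$ and $\pi$-almost all $g$ vanish at a point $x_0$. If $\pi$ has rate $\varepsilon$, then for all $f\in\mathcal F$ and all $\nu$,*
$$\pi[\|g-f\|_\nu\le\varepsilon]\ge\exp\{-C(n\varepsilon^2+1)\ln(2n)\}.$$

This suggests defining the *design-free entropy*

(3) $$H(\varepsilon)=\inf_\pi\ \sup_{f\in\mathcal F}\ \sup_\nu\ \big\{-\ln\pi[\|g-f\|_\nu\le\varepsilon]\big\}.$$

It involves neither the likelihood nor the sample size. By truncation, the infimum may be restricted to bounded priors. If the prior could be chosen after $\nu$, then (3) would be the usual uniform metric entropy, up to a factor of two in $\varepsilon$.

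THEOREM 1. *Let $\varepsilon\in(0,1]$.*

(i) *If some prior has rate $\varepsilon$, then*
$$H(3\varepsilon)\le C(n\varepsilon^2+1)\ln(2/\varepsilon).$$

(ii) *If $H(\varepsilon)+1\le n\varepsilon^4$, then some bounded prior has rate $C\varepsilon$.*

(iii) *For a linear model in $\Re^K$, some bounded prior has rate $C\varepsilon$ as soon as*
$$H(\varepsilon)+\ln(3K/\varepsilon)\le n\varepsilon^2.$$

For linear models, (i) and (iii) say that the best rate solves $H(\varepsilon)=n\varepsilon^2$, apart from the displayed logarithms. For consistency, the criterion is exact and does not involve the dimension.

COROLLARY 1. *Let $\mathcal F_n$ be any sequence of models, with design-free entropies $H_n$. Uniformly consistent priors exist if and only if*
$$H_n(\varepsilon)/n\to0\qquad\text{for every }\varepsilon>0.$$

Indeed, uniform consistency and (i) give $\limsup H_n(\varepsilon)/n\le C\eta^2\ln(2/\eta)$ for all small $\eta$. The converse follows from (ii).

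REMARK 1 (*Variable selection*). Suppose $|x_j|\le1$ and $\sum|\beta_j^*|\le1$. Then $f$ is the mean of a random element of $\{0,\pm x_1,\ldots,\pm x_K\}$. By Maurey's sampling argument, for each $\nu$ some average of $\lceil\varepsilon^{-2}\rceil$ such elements is within $\varepsilon$ of $f$. The list of all these averages does not depend on $\nu$, so
$$H(\varepsilon)\le\lceil\varepsilon^{-2}\rceil\ln(2K+1).$$
This is why one prior can serve all designs in the setting of [14] when $\ln K=o(n)$.

**4. Fixed models and Gaussian process priors.** When the model does not change with $n$, the criterion has a geometric form.

THEOREM 2. *For a fixed model $\mathcal F$, the following are equivalent.*

(a) *There is a uniformly consistent sequence of priors.*

(b) *$H(\varepsilon)<\infty$ for every $\varepsilon>0$.*

(c) *For every $\varepsilon>0$, there are $M<\infty$ and a map $\phi$ from $\mathcal X$ into the unit ball of a Hilbert space such that*
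$$\sup_{f\in\mathcal F}\ \min_{\|\theta\|\le M}\ \sup_x|f(x)-\langle\phi(x),\theta\rangle|\le\varepsilon.$$

(d) *There is a uniformly consistent sequence of truncated centered Gaussian process priors.*

REMARK 2 (*Monotone regression*). No priors are uniformly consistent for the monotone functions from $\{1,2,\ldots\}$ to $[-1,1]$, although maximum likelihood is. To see this, apply (c) with $\varepsilon=1/2$ to $f_m(j)=\operatorname{sign}(j-m-1/2)$, obtaining vectors $\theta_m$. Along weakly convergent subsequences, the two iterated limits of $\langle\phi(j),\theta_m\rangle$ coincide. But one is at least $1/2$ and the other at most $-1/2$.

**5. Convergence rates for matrix coefficients.** For matrices, write $\langle x,\beta\rangle=\operatorname{tr}(x^T\beta)$. Let $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ be the operator, Frobenius and trace norms. For $1\le r\le J$, consider $J\times J$ matrices and the model

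(4) $$\mathcal X=\{\|x\|_{op}\le1\},\qquad\mathcal F=\{\langle\cdot,\beta^*\rangle:\ \|\beta^*\|_*\le1,\ \operatorname{rank}\beta^*\le r\}.$$

The maximum likelihood estimate $\hat f$ over the trace norm ball satisfies

(5) $$\sup_{f,\nu}E\|\hat f-f\|_\nu^2\le C\sqrt{\ln(2J)/n}.$$

This is standard. The excess risk is at least $c\|\hat f-f\|_\nu^2$, and symmetrization, contraction and inequality (G4) below bound its expectation by the right side. Logarithmic dependence on $J$ in such problems goes back to Aaronson [1].

The Bayesian rate is different. Define

(6) $$\varepsilon_n=\min\Big\{1,\ \Big(\frac{\sqrt J}{n}\Big)^{2/7},\ \Big(\frac{\sqrt{rJ}}{n}\Big)^{1/3}\Big\},\qquad\kappa=\min\{r,1/\varepsilon_n\}.$$

We will use the Gaussian factor prior (cf. [23])

(7) $$\beta=\frac{Z_1Z_2^T}{n\varepsilon_n^2},$$

where $Z_1,Z_2$ are independent $J\times2\lceil\kappa\rceil$ matrices with i.i.d. $N(0,1)$ entries.

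THEOREM 3 (Priors on the coefficient matrix). *There is a constant $c_*>0$, depending only on $b$, such that the following hold for model (4) when $n\le c_*r^2J^2$.*

(i) *No linear prior has Hellinger rate $c\varepsilon_n$.*

(ii) *Some linear prior has Hellinger rate $C\varepsilon_n$, and its truncation has rate $C\varepsilon_n$.*

(iii) *The prior (7) has Hellinger rate $C\varepsilon_n\{\ln(2J)\}^{1/4}$.*

THEOREM 4 (All priors). *In model (4), for any $r\ge1$ and $n\le c_*J^2$, no prior has rate*
$$c\min\{1,(\sqrt J/n)^{1/3}\}.$$

For bounded $r$, Theorem 4 matches Theorem 3(ii).

COROLLARY 2. *In model (4), with $J=J_n$ and any ranks $r_n$, uniformly consistent priors exist if and only if $J_n=o(n^2)$.*

Necessity is Theorem 4. For sufficiency, pad the matrices with zeros to size $\max\{J_n,n\}$ and apply Theorem 3(ii) with full rank.

REMARK 3 (*Sources of the arguments*). The order $\sqrt J$ is known from the classical description of quantum states. Raz [22] and Gosset and Smolin [12] gave upper bounds for pure states, and Gavinsky et al. [10] gave a lower bound. The Fourier calculation in our proof of Theorem 4 is that of [10], with noise added. In Theorem 3(ii), we keep the leading singular values and sketch the rest, as Meyer et al. [19] do in trace estimation.

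REMARK 4 (*Size of the loss*). For $n\ge\sqrt J$,
$$\varepsilon_n/n^{-1/4}=\min\{(J^4/n)^{1/28},\ (r^2J^2/n)^{1/12}\}.$$
So every prior on the coefficient matrix is polynomially worse than maximum likelihood throughout $\sqrt J\le n\le(rJ)^{2-\delta}$, for any fixed $\delta>0$. The loss comes entirely from not knowing $\nu$. By (12) and Lemma 2 below, a prior adapted to $\nu$ attains the rate in (5).

**6. Proofs.** We first collect four standard facts; see [15, 27] for the first three and [26] for the last. Let $\xi$ be a finite or infinite sequence of independent $N(0,1)$ variables, and let $\theta$ denote a square summable sequence.

(G1) If $A=-A$, then $P(\xi\in A+\theta)\ge e^{-\|\theta\|^2/2}P(\xi\in A)$.

(G2) If $P(\xi\in A)\ge1/2$, then $P(\xi\notin A+\{\|\theta\|\le R\})\le e^{-R^2/2}$.

(G3) Let $\Xi$ be the isonormal process on a Hilbert space. A set $S$ of Gaussian width $w=E\sup_S\Xi$ can be covered by $\exp(Cw^2/\delta^2)$ balls of radius $\delta$.

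(G4) If $J\times J$ matrices $A_j$ satisfy $\|\sum A_jA_j^T\|_{op}\le v$ and $\|\sum A_j^TA_j\|_{op}\le v$, then $E\|\sum\xi_jA_j\|_{op}\le\sqrt{2v\ln(2J)}$. The same holds with random signs in place of $\xi_j$.

In the next two lemmas $f$ and $\nu$ are fixed. We write $\pi_T=\pi(\cdot\,|T)$ and let $\Lambda(g)$ be the likelihood ratio of $g$ to $f$.

LEMMA 1. *Suppose $\pi(T)>0$ and $\int\|g-f\|_\nu^2\,d\pi_T\le\delta^2$. For $t>1$, with probability at least $1-1/t$,*

(8) $$\int\Lambda\,d\pi\ge\pi(T)e^{-t(n\delta^2+1)}.$$

*Consequently, if $E\pi(B^c|D^n)\le1/4$, then $\pi(B)\ge e^{-8n\delta^2-11}\pi(T)$.*

PROOF. We have
$$-\ln\Lambda(g)=\sum_i\{y_i-b'(f(x_i))\}\{f(x_i)-g(x_i)\}+\sum_ie_i(g),$$
where $0\le e_i(g)\le\{g(x_i)-f(x_i)\}^2/2$. After integration against $\pi_T$, the first sum has mean zero and variance at most $n\delta^2$. Thus $E|\int\ln\Lambda\,d\pi_T|\le n\delta^2+1$. The inequalities of Markov and Jensen give (8).

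The events $\pi(B|D^n)\ge1/2$, $\int_B\Lambda\,d\pi\le8\pi(B)$, and (8) with $t=8$ have probabilities at least $1/2$, $7/8$ and $7/8$. So they intersect, which gives $16\pi(B)\ge\pi(T)e^{-8(n\delta^2+1)}$. □

LEMMA 2. *Suppose $n\varepsilon^2\ge1$ and $\pi[\|g-f\|_\nu\le\varepsilon]\ge e^{-n\varepsilon^2}$. Suppose also that, for some $A\ge1$, all but $e^{-40n\varepsilon^2}$ of the prior mass is covered by at most $e^{A^2n\varepsilon^2}$ balls of radius $A\varepsilon$ in $L_2(\nu)$. Then*
$$E\pi[d_\nu(g,f)>CA\varepsilon\,|\,D^n]\le1/4.$$

PROOF. This is the argument of [11]. By (8), $\int\Lambda\,d\pi\ge e^{-33n\varepsilon^2}$ with probability at least $15/16$. By (2), each ball has Hellinger diameter at most $A\varepsilon$. For large $M$, a ball that meets $\{d_\nu(g,f)>MA\varepsilon\}$ can be tested against $f$ with both error probabilities at most $q=e^{-cM^2A^2n\varepsilon^2}$ ([11], Section 7). Taking the maximum of these tests bounds the expected posterior mass of $\{d_\nu>MA\varepsilon\}$ by
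$$1/16+e^{A^2n\varepsilon^2}q+e^{33n\varepsilon^2}(q+e^{-40n\varepsilon^2}).$$
This is at most $1/4$ for a large constant $M$. □

The covering in Lemma 2 may depend on $\nu$, even though the prior does not. The next lemma removes $\nu$ from the prior mass condition.

LEMMA 3. *Suppose a bounded prior satisfies $\pi[\|g-f\|_\nu\le\varepsilon]\ge e^{-h}$ for all $\nu$. Then there is a probability density $w_f\le e^h$ with respect to $\pi$ such that*
$$\int\{g(x)-f(x)\}^2w_f\,d\pi\le\varepsilon^2\qquad\text{for every }x.$$

PROOF. The densities bounded by $e^h$ form a convex, weakly compact subset of $L_2(\pi)$. The expression $\int\|g-f\|_\nu^2\,w\,d\pi$ is affine and continuous in $w$ and in the finitely supported distribution $\nu$. For each $\nu$, the normalized indicator of the $\varepsilon$-ball makes it at most $\varepsilon^2$. Sion's minimax theorem [24] gives one $w$ that works for all such $\nu$, including point masses. □

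PROOF OF PROPOSITION 1. Put $m(\delta)=\pi[\|g-f\|_\nu\le\delta]$. For $\delta\ge\varepsilon$, let $\nu_\delta$ give weight $\varepsilon^2/\delta^2$ to $\nu$ and the remaining weight to $x_0$. Then $\|g-f\|_{\nu_\delta}=(\varepsilon/\delta)\|g-f\|_\nu$. Lemma 1, applied under $\nu_\delta$, gives
$$m(\delta)\ge e^{-32n\varepsilon^2-11}m(2\delta).$$
If $\delta^2\ge8n\varepsilon^2$, then with probability at least $7/8$ all covariates equal $x_0$, and the posterior equals the prior. So (1) implies $m(\delta)\ge5/7$. Starting from $\varepsilon$, this range is reached after at most $C\ln(2n)$ doublings. □

PROOF OF THEOREM 1. *Part* (i). Let $\mathcal X_0$ contain one point from each cell of the partition in Condition (S), and fix $x_0\in\mathcal X_0$. Let $\mu$ be any finitely supported distribution on pairs $(f,\nu)$, with $\nu$ carried by $\mathcal X_0$. We first show that some $g:\mathcal X_0\to[-1,1]$ satisfies

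(9) $$\mu[\|g-f\|_\nu\le2\varepsilon]\ge e^{-h},\qquad h=C(n\varepsilon^2+1)\ln(2/\varepsilon).$$

By conditioning $\mu$ on an event of probability at least $\varepsilon/3$, we may assume that $|f(x_0)-t|\le\varepsilon$ for a fixed number $t$. Let $\bar\nu=E_\mu\nu$, let $\pi$ have rate $\varepsilon$, and put
$$T=\{g:\ |g(x_0)-t|\le3\varepsilon,\ \|g\|_{\bar\nu}\le3\}.$$
For a pair $(f,\nu)$ in the support of $\mu$ and $\delta\ge2\varepsilon$, put $T_\delta=T\cap\{\|g-f\|_\nu\le\delta\}$. Let $\nu_\delta$ give weight $\varepsilon^2/\delta^2$ to $\nu$ and weight $\varepsilon^2/4$ to $\bar\nu$. The remaining weight, at least $1/2$, goes to $x_0$.

The ball $\{\|g-f\|_{\nu_\delta}\le\varepsilon\}$ lies in $T_\delta$. In particular, $\pi(T)>0$. On $T_{2\delta}$,
$$\|g-f\|_{\nu_\delta}^2\le4\varepsilon^2+4\varepsilon^2+16\varepsilon^2.$$
Lemma 1 therefore gives $\pi(T_\delta)\ge e^{-192n\varepsilon^2-11}\pi(T_{2\delta})$. Iterating,
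$$\pi_T(T_{2\varepsilon})\ge\exp\{-C(n\varepsilon^2+1)\ln(2/\varepsilon)\}\,\pi_T(T_8).$$
On $T$ we have $E_\mu\|g\|_\nu^2\le9$, so $E_\mu\pi_T(T_8)\ge1-9/49$. Since $T$ does not depend on the pair, Fubini's theorem and truncation give (9).

The space $[-1,1]^{\mathcal X_0}$ is compact and metrizable, and the balls in (9) are closed. So $E_\mu\pi'[\|g-f\|_\nu\le2\varepsilon]$ is affine in $\mu$ and in the prior $\pi'$, and upper semicontinuous in $\pi'$. By Sion's theorem and (9), a single $\pi'$ gives every such ball mass at least $e^{-h}$. Extending its functions to be constant on cells adds at most $\varepsilon$ to the error. Thus $H(3\varepsilon)\le h$.

*Part* (ii). Put $h=H(\varepsilon)+1$. Choose a bounded prior $\pi_0$ that gives mass at least $e^{-h}$ to all the balls in (3). This prior may overfit, so we average it. Let $m=\lceil\varepsilon^{-2}\rceil$, and let $\pi$ be the law of the mean $\bar g$ of $m$ independent draws $g_1,\ldots,g_m$ from $\pi_0$. Balls are convex, so
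$$\pi[\|\bar g-f\|_\nu\le\varepsilon]\ge e^{-mh}\ge e^{-2n\varepsilon^2}.$$

Fix $\nu$. With $L=640n\varepsilon^2/m$ and KL denoting relative entropy, put
$$S=\Big\{\int g\,d\rho:\ \mathrm{KL}(\rho\|\pi_0)\le L\Big\}.$$
For any such $\rho$ and any $t>0$, the entropy inequality gives
$$t\,\Xi\Big(\int g\,d\rho\Big)\le L+\ln\int e^{t\Xi(g)}\,d\pi_0.$$
The right side has expectation at most $L+t^2/2$. So $S$ has Gaussian width at most $\sqrt{2L}$ in $L_2(\nu)$. By (G3), it is covered by $e^{Cn\varepsilon^2}$ balls of radius $\varepsilon$.

Let $\mathcal A$ be the event that $\bar g$ is farther than $2\varepsilon$ from $S$. We claim that $P(\mathcal A)\le e^{-mL/4}=e^{-160n\varepsilon^2}$. Suppose not, and condition on $\mathcal A$. Let $\rho_i$ be the resulting conditional law of $g_i$ given its predecessors, and let $\bar\rho=m^{-1}\sum\rho_i$. By convexity and the chain rule,
$$E\,\mathrm{KL}(\bar\rho\|\pi_0)\le m^{-1}\ln\{1/P(\mathcal A)\}<L/4.$$
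So $\int g\,d\bar\rho\in S$ with probability at least $3/4$. Orthogonality of martingale differences gives $E\|\bar g-\int g\,d\bar\rho\|_\nu^2\le1/m\le\varepsilon^2$. So this distance is at most $2\varepsilon$ with probability at least $3/4$. The two events cannot both occur on $\mathcal A$, which proves the claim.

Lemma 2, with $2\varepsilon$ in place of $\varepsilon$, and (2) complete the proof.

*Part* (iii). We use the sampling idea of Newman [20]. By comparison of volumes, $\mathcal F$ has an $\varepsilon$-net $\mathcal F_0\subset\mathcal F$ in the supremum norm with at most $(3/\varepsilon)^K$ elements. Likewise, $\mathcal X$ has an $\varepsilon$-net $\mathcal X_0$ of at most this size for the pseudometric $\sup_f|f(x)-f(x')|$. Let $\tau(x)$ be the first nearest point of $\mathcal X_0$.

Take $h$ and $\pi_0$ as in part (ii), and $w_f$ from Lemma 3. Draw $g_1,\ldots,g_N$ independently from $\pi_0$, where $N=\lceil40e^h\varepsilon^{-2}K\ln(3/\varepsilon)\rceil$. By Chernoff's bounds, each of the inequalities
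$$\frac1N\sum_iw_f(g_i)\ge\frac12,\qquad\frac1N\sum_iw_f(g_i)\{g_i(x)-f(x)\}^2\le2\varepsilon^2$$
fails with probability at most $\exp\{-N\varepsilon^2/(12e^h)\}$. So some realization satisfies them for all $f\in\mathcal F_0$ and $x\in\mathcal X_0$.

For any $\nu$ and $f\in\mathcal F_0$, integration shows that some $i$ has $\|g_i\circ\tau-f\circ\tau\|_\nu\le2\varepsilon$. Hence the functions $g_i\circ\tau$ form a $4\varepsilon$-net of $\mathcal F$ in every $L_2(\nu)$. Since $\ln N\le Cn\varepsilon^2$, Lemma 2 and (2) show that the uniform prior on them has rate $C\varepsilon$. □

PROOF OF THEOREM 2. Theorem 1(i) shows that (a) implies (b), and (d) trivially implies (a).

Assume (b), and take a bounded prior $\pi$ as in Lemma 3 that serves all $f$. Let $\phi(x)\in L_2(\pi)$ be the function $g\mapsto g(x)$, and let $\theta=w_f$. Jensen's inequality gives (c), with $M=e^{h/2}$.

Assume (c), with $\varepsilon\le1$. By Condition (S), at the cost of doubling the error, we may take $\phi$ to be constant on countably many measurable cells, with values in $\ell_2$. Put $W(x)=\sum_j\xi_j\phi_j(x)$, and use the truncation of $\varepsilon W$ as prior.

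For any $\nu$, the symmetric event $\{\|W\|_\nu\le2\}$ has probability at least $3/4$. By (G1), the $4\varepsilon$-ball about $f$ has prior mass at least $\frac34e^{-M^2/(2\varepsilon^2)}$. By (G2), outside an event of probability $e^{-R^2/2}$, the function $W$ lies within distance $2$ of $\{\langle\phi,\theta\rangle:\|\theta\|\le R\}$. This set has Gaussian width at most $R(\int\|\phi\|^2d\nu)^{1/2}\le R$. So it is covered by $e^{CR^2}$ unit balls.

Take $R^2=80n(4\varepsilon)^2$. Truncation is a contraction, so Lemma 2 gives rate $C\varepsilon$ whenever $n\varepsilon^4\ge M^2+1$. Letting $\varepsilon$ decrease slowly with $n$ proves (d). □

For Theorem 3 we need two estimates for random orthonormal frames.

LEMMA 4. (i) *If $\Theta$ is a uniform $k\times k$ orthogonal matrix and $M$ is fixed, then*
$$E\langle\Theta,M\rangle^2=\|M\|_F^2/k,\qquad E\min\{\langle\Theta,M\rangle^2,1\}\ge c\min\{\|M\|_F^2/k,1\}.$$

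(ii) *Let $U,V$ be independent uniform $J\times k$ matrices with orthonormal columns. If $\|O\|_{op}\le1$ and $0\le t\le1/(2\|\beta\|_{op})$, then*
$$E\exp\{(tJ/16)\langle U^T\beta V,O\rangle\}\le\exp(t^2k\|\beta\|_F^2).$$

PROOF. Realize $U$ as the polar factor of a $J\times k$ standard Gaussian matrix $\Gamma$. By invariance, $E(\Gamma|U)=mU$, where $mk=E\|\Gamma\|_*$. Since
$$Jk/2\le(E\|\Gamma\|_F)^2\le E\|\Gamma\|_*\,E\|\Gamma\|_{op}\le2mk\sqrt J,$$
we have $m\ge\sqrt J/4$.

For (i), the second moment follows from invariance. Taking $J=k$, conditional Jensen gives $E\langle\Theta,M\rangle^4\le C\|M\|_F^4/k^2$. Now apply the Paley–Zygmund inequality.

For (ii), conditional Jensen bounds the left side by $E\exp\{t'\langle\Gamma^T\beta\Gamma',O\rangle\}$, where $\Gamma'$ is an independent copy and $t'=tJ/(16m^2)\le t$. This equals $\prod(1-t'^2\sigma^2)^{-1/2}$, the product being over the singular values $\sigma$ of $\beta\otimes O$. Each $t'\sigma\le1/2$, and $\sum\sigma^2\le k\|\beta\|_F^2$. □

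PROOF OF THEOREM 3. Write $\varepsilon=\varepsilon_n$, and take $c_*\le1$. From (6),

(10) $$n\varepsilon^3\le\sqrt{J\kappa},\ \text{ with equality if }n\ge\sqrt J,\qquad\text{and}\qquad\varepsilon^2J\kappa\ge c_*^{-1/4}.$$

To check the last inequality, use $n\le c_*r^2J^2\le c_*J^4$. If $n<\sqrt J$, its left side is $J\ge c_*^{-1/4}$. Otherwise it is at least $c_*^{-2/3}$ when $\kappa=r$, and at least $c_*^{-2/7}$ when $\kappa=1/\varepsilon$.

*The lower bound.* We show that, for suitable constants $c_0$ and $C_0$, the following holds. If $k\le r$, $(Jk)^{-1/2}\le a\le c_0/k$, and a linear prior has Hellinger rate $a/C_0$, then

(11) $$na^3\ge c\sqrt{Jk}.$$

For $U,V$ as in Lemma 4, let $\beta^*=UV^T/k$. Let $\nu_{U,V}$ be the law of $ak\,U\Theta V^T$, with $\Theta$ uniform orthogonal. Let $\nu_0$ be the uniform law on $J\times J$ orthogonal matrices. Both are carried by $\mathcal X$. Identifying a matrix with its predictor,
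$$\|\beta\|_{\nu_{U,V}}=a\sqrt k\,\|U^T\beta V\|_F,\qquad\|\beta\|_{\nu_0}=\|\beta\|_F/\sqrt J.$$
Both norms of $\beta^*$ are at most $a$.

Use the design $\nu=(\nu_{U,V}+\nu_0)/2$. By (2) and Lemma 4(i), for large $C_0$ the inequality $d_\nu(\beta,\beta^*)\le a/C_0$ forces both norms of $\beta-\beta^*$ to be at most $a/4$. The Hellinger ball therefore lies in $T\cap B_{U,V}$, where
$$T=\{\|\beta\|_F\le2a\sqrt J\},\qquad B_{U,V}=\{\|U^T\beta V-I/k\|_*\le1/4\}.$$
In particular, $\pi(T)>0$.

Since $E\|U^T\beta V\|_F^2=(k/J)^2\|\beta\|_F^2$ and $ak\le1$, each $\beta\in T$ satisfies $E_{U,V}\|\beta-\beta^*\|_\nu^2\le9a^2$. So $\int\|\beta-\beta^*\|_\nu^2\,d\pi_T\le18a^2$ for at least half of the pairs $(U,V)$. For these pairs, Lemma 1 gives $\pi_T(B_{U,V})\ge e^{-144na^2-11}$. By Fubini's theorem, some fixed $\beta\in T$ satisfies
$$P_{U,V}(\beta\in B_{U,V})\ge e^{-144na^2-12}.$$

We now bound this probability from above. Delete the $\lfloor k/4\rfloor$ largest singular values of $\beta$ and call the result $\beta'$. Then
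$$\|\beta'\|_{op}\le2\|\beta\|_F/\sqrt k\le4a\sqrt{J/k}.$$
A matrix of rank at most $k/4$ is at trace norm distance at least $3/4$ from $I/k$. Hence $\beta\in B_{U,V}$ implies $\|U^T\beta'V\|_*\ge1/2$.

Take a $1/2$-net of the operator norm unit ball of $k\times k$ matrices, with at most $5^{k^2}$ elements. Some element $O$ then has $\langle U^T\beta'V,O\rangle\ge1/4$. Lemma 4(ii), with $t=\sqrt{k/J}/(8a)$, and a union bound give
$$P_{U,V}(\beta\in B_{U,V})\le\exp\{2k^2-\sqrt{Jk}/(512a)\}.$$
Because $\sqrt{Jk}/a\ge k^2/c_0$, comparing the two bounds proves (11) for small $c_0$.

Finally, take $k=\lfloor\kappa\rfloor$ and $a=c_1\varepsilon$, with $c_1\le c_0$. Then $a\le c_0/k$. By (10), $na^3\le c_1^3\sqrt{2Jk}$, which violates (11) for small $c_1$. With $c_1$ fixed, (10) gives $a^2Jk\ge1$ for small $c_*$. This proves (i).

*Prior mass of* (7). Parts (ii) and (iii) are trivial when $\varepsilon=1$, so assume $n\ge\sqrt J$. Now put $k=\lceil\kappa\rceil$ and $s^2=1/(n\varepsilon^2)$. By (10),
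$$s^4Jk\le2\varepsilon^2,\qquad s\le\varepsilon,\qquad n\varepsilon^2\ge\sqrt J.$$

Fix $\nu$ and $\beta^*=\sum\lambda_ju_jv_j^T$, with decreasing singular values $\lambda_j$. We first find $J\times2k$ matrices $Y_1,Y_2$ with
$$\|Y_1\|_F,\|Y_2\|_F\le1,\qquad\|Y_1Y_2^T-\beta^*\|_\nu\le\sqrt2\,\varepsilon.$$
Take $\sqrt{\lambda_j}u_j$ and $\sqrt{\lambda_j}v_j$, $j\le k$, as their first $k$ columns. If $k=r$, set the other columns to zero.

Otherwise $k\ge1/\varepsilon$. Let $P_1,P_2$ have the columns $\sqrt{\lambda_j}u_j$ and $\sqrt{\lambda_j}v_j$, $j>k$. Take $P_1G$ and $P_2G$ as the last $k$ columns, where $G$ has independent uniform entries $\pm k^{-1/2}$. Then $\|Y_i\|_F^2=\sum\lambda_j$ and $EY_1Y_2^T=\beta^*$. For every $x\in\mathcal X$,
$$\operatorname{var}\langle x,Y_1Y_2^T\rangle\le\frac2k\sum_{i,j>k}\lambda_i\lambda_j(u_i^Txv_j)^2\le\frac2k\sum_{j>k}\lambda_j^2\le\frac2{k^2}.$$
Here we used $2\lambda_i\lambda_j\le\lambda_i^2+\lambda_j^2$ and $\lambda_{k+1}\le1/k$. Integrating over $\nu$ gives a suitable $G$.

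Next,
$$(Y_1+sZ_1)(Y_2+sZ_2)^T-Y_1Y_2^T=sY_1Z_2^T+sZ_1Y_2^T+s^2Z_1Z_2^T.$$
The sum of the squared $L_2(\nu)$ norms of the three terms has expectation at most $2s^2+2kJs^4\le6\varepsilon^2$. The event that this sum is at most $12\varepsilon^2$ is symmetric and has probability at least $1/2$. On it, the displayed difference has norm at most $6\varepsilon$. Shifting this event by $(Y_1,Y_2)/s$ and using (G1), we find that the prior (7) satisfies
$$\pi[\|\beta-\beta^*\|_\nu\le8\varepsilon]\ge p:=\tfrac12e^{-n\varepsilon^2}.$$

*Part* (ii). These balls are sublevel sets of quadratic polynomials in $J^2$ variables. So they form a class of Vapnik–Chervonenkis dimension at most $v=(J^2+1)^2$. By the net theorem of Haussler and Welzl [13], some set of at most $Cvp^{-1}\ln(1/p)$ points meets every member of the class having probability at least $p$.

The logarithm of this number is at most $Cn\varepsilon^2$, because $n\varepsilon^2\ge\sqrt J$. Apply Lemma 2, with $C\varepsilon$ in place of $\varepsilon$, to the uniform prior on these points and to its truncation.

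*Part* (iii). The Gaussian width of the trace norm unit ball in $L_2(\nu)$ is $E\|\sum\xi_jA_j\|_{op}$. Here $A_j=\int x\,e_j(x)\,d\nu$, and $(e_j)$ is an orthonormal basis of the linear functions in $L_2(\nu)$. We have $\sum A_jA_j^T=\int xx^Td\nu$, and similarly for the transposes. By (G4) and (G3), the covering numbers satisfy

(12) $$\ln N(\delta,\{\|\beta\|_*\le L\},\|\cdot\|_\nu)\le CL^2\ln(2J)/\delta^2.$$

With probability at least $1/2$,
$$\|s^2Z_1Z_2^T\|_\nu\le4\varepsilon,\qquad\|Z_1\|_F^2+\|Z_2\|_F^2\le16Jk.$$
Enlarge this event by the Euclidean radius $R$, where $R^2=80n(8\varepsilon)^2=C/s^2$. By (G2), the complement has probability at most $e^{-40n(8\varepsilon)^2}$. The enlargement changes $s^2Z_1Z_2^T$ by a matrix of trace norm at most
$$s^2(R^2+8R\sqrt{Jk})\le C\varepsilon/s.$$
By (12), for $A\ge1$ the resulting predictors are covered by $\exp\{Cn\varepsilon^2\ln(2J)/A^2\}$ balls of radius $8A\varepsilon$. Apply Lemma 2, with $8\varepsilon$ in place of $\varepsilon$ and $A=C\{\ln(2J)\}^{1/4}$. □

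PROOF OF THEOREM 4. Let $8/\sqrt J\le a\le c_0\le1/4$, and suppose that $\pi$ has rate $a/8$. We show that $na^3\ge c\sqrt J$. The theorem then follows on taking $a=c_1\min\{1,(\sqrt J/n)^{1/3}\}$, with $c_1$ and then $c_*$ small.

Let $u,v$ be independent and uniform on $\{\pm1\}^J$, and let $\beta^*=uv^T/J$. Define $\nu_{u,v}$ as follows. Draw a uniform sign $\theta$ and a uniform permutation $\sigma$. Let the entries $x_{i\sigma(i)}$ be independent signs with means $\theta au_iv_{\sigma(i)}$, and set the other entries to zero.

Given $(u,v,\theta)$, the predictor $f(x)$ has mean $\theta a$ and variance at most $1/J$. The average of $\nu_{u,v}$ is the uniform law $\nu_0$ on signed permutation matrices, and $\|f\|_{\nu_0}=J^{-1/2}$.

Use the design $\nu=(\nu_{u,v}+\nu_0)/2$. The ball of radius $a/8$ about $f$ lies in $T=\{\|g\|_{\nu_0}\le a\}$. Each $g\in T$ satisfies $E_{u,v}\|g-f\|_\nu^2\le6a^2$. As in the previous proof, Lemma 1 and Fubini's theorem give a fixed $g$ and a set $\mathcal A$ of pairs $(u,v)$ such that
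$$P(\mathcal A)\ge e^{-h},\quad h=96na^2+12,\qquad\|g-f\|_{\nu_{u,v}}\le\sqrt2\,a/8\ \text{ on }\mathcal A.$$
It follows that $E[(g(x)-\theta a)^2|\mathcal A]\le a^2/9$. So the sign of $g(x)$ recovers $\theta$ with conditional probability at least $8/9$. The laws $Q_\theta$ of $x$ given $\mathcal A$ and $\theta$ are therefore at total variation distance at least $7/9$. Since total variation is at most $\sqrt{\chi^2}/2$, one of them satisfies

(13) $$\chi^2(Q_\theta,\nu_0)>1/2.$$

Let $F=I_{\mathcal A}/P(\mathcal A)$, with Fourier coefficients
$$\hat F(S,S')=E\Big[F\prod_{i\in S}u_i\prod_{j\in S'}v_j\Big].$$
Let $W_j$ be the sum of $\hat F(S,S')^2$ over $|S|=|S'|=j$. The density of $Q_\theta$ with respect to $\nu_0$ is
$$\sum_S(\theta a)^{|S|}\hat F(S,\sigma(S))\prod_{i\in S}x_{i\sigma(i)}.$$
By Parseval's identity,
$$\chi^2(Q_\theta,\nu_0)=\sum_{j=1}^Ja^{2j}\binom Jj^{-1}W_j.$$

The hypercontractive inequality ([21], Chapter 9) gives, for $0\le\rho\le1$,
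$$\sum_{S,S'}\rho^{|S|+|S'|}\hat F(S,S')^2\le\|F\|_{1+\rho}^2\le e^{2\rho h}.$$
For $j\le h$, the choice $\rho=j/h$ gives $W_j\le(eh/j)^{2j}$. Also $\sum W_j\le EF^2\le e^h$ and $\binom Jj\ge(J/j)^j$. Hence
$$\chi^2(Q_\theta,\nu_0)\le\sum_{1\le j\le h}(e^2a^2h^2/J)^j+(ea^2)^h.$$
The last term is below $1/4$. By (13), $e^2a^2h^2/J>1/5$, that is,
$$96na^2+12>\frac{\sqrt J}{e\sqrt5\,a}.$$
For small $c_0$, this gives $na^3\ge c\sqrt J$. □

**7. Discussion.** The design-free entropy (3) governs uniform posterior consistency, and it can be exponentially larger than the uniform metric entropy. Both are small for summable coefficient vectors, because one list of sparse approximations serves every design. For summable singular values, the metric entropy at a fixed accuracy is at most of order $\ln J$, whereas the design-free entropy at a fixed small accuracy is of order $\sqrt J$.

The negative results have three limits. First, they concern guarantees uniform in $(f,\nu)$. The unfavorable design may depend on the truth and on $n$, so consistency at each fixed pair is not excluded. Second, they do not apply to priors built from the observed covariates, such as $g$-priors or those in [9]. They show that such dependence is sometimes needed to match maximum likelihood. Third, the lower bounds for unrestricted priors use mean square prediction error. We obtain lower bounds in Hellinger distance for bounded priors and, in Theorem 3, for linear priors.

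Two questions remain open. We do not know whether $n\varepsilon^4$ in Theorem 1(ii) can be replaced by $n\varepsilon^2$ without a term involving the dimension. For unbounded rank, we also do not know whether priors on nonlinear predictors can improve the exponent $2/7$. By Theorem 4, they cannot improve it beyond $1/3$ when $\sqrt J\le n\le c_*J^2$.
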